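\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,mathtools,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\renewcommand{\o}{\mathsf{o}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Suboptimality of Gaussian and Finite-Letter Marton Coding\\ for Rate-Limited Transmitters on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
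We study two transmitters of equal power that send one message over a Gaussian multiple-access channel, each fed by a link of rate $h$. Marton coding with superposition and Gaussian inputs is known to achieve capacity when $h$ lies outside an explicit interval $(h_*,\bar h)$. We show that, at every signal-to-noise ratio, this scheme with conditionally Gaussian inputs is strictly suboptimal throughout the interval, and that discrete Gaussians improve it. Further, no finite-letter version of the scheme gives the capacity for all $h$, whatever its inputs. As $h\downarrow h_*$, the capacity exceeds the Gaussian rate by at least a constant times $(h-h_*)^3$, while for each fixed $n$ the $n$-letter rate exceeds it by less than any power of $h-h_*$. Finally, for two or more transmitters with arbitrary powers and equal link rates, we find the exact slope of the capacity at the link rate where full cooperation becomes possible.
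\end{abstract}

\section{Introduction}

Consider the Gaussian multiple-access channel $Y=X_1+X_2+Z$, where $Z\sim\calN(0,1)$ is independent of the inputs and each input has average power at most $\snr>0$. A remote agent holds a message and controls the two transmitters through separate noiseless links of $h$ nats per channel use. Each transmitted sequence therefore has entropy at most $h$ per symbol. Let $C(h)$ be the largest rate at which the message can be conveyed reliably. This network, the \emph{Gaussian multiple-access diamond channel}, is the simplest model of a cloud-based downlink with cooperating radio heads.

Girish, Shamai and Telatar \cite{GST25,GST26} modeled one such transmitter by constraining the entropy of each input symbol, and found that discrete Gaussian inputs are optimal at high signal-to-noise ratio (SNR). Their constraint forces discreteness. If the agent may code over blocks, a single transmitter achieves $\min\{h,\frac12\log(1+\snr)\}$ with an ordinary Gaussian codebook. With two transmitters, a tradeoff remains even under block coding. Correlated inputs give a beamforming gain, but they make the two links carry redundant information. Nothing now forces discreteness, and it is natural to ask whether discrete inputs are still of any use.

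The standard scheme for this network combines Marton coding with superposition \cite{KLC15,SK16}. With Gaussian inputs, it achieves $C(h)$ when $h\le h_*$ or $h\ge\bar h$, where
\begin{equation}
h_*=\frac12\log\frac{1+2\snr+\sqrt{1+4\snr^2}}{2},\qquad \bar h=\frac12\log(1+4\snr). \label{eqn: thresholds}
\end{equation}
The remaining interval is substantial. It covers three quarters of $(0,\bar h)$ as $\snr\to0$, and its length tends to half a bit as $\snr\to\infty$.

In this paper, we show that Gaussian inputs fail on all of this interval. The improvement comes from making $X_1-X_2$ a discrete Gaussian. We then show that optimizing the input distribution does not repair the scheme: for every $n$, its $n$-letter version is strictly below capacity when $h$ is slightly above $h_*$. The better inputs use an auxiliary variable containing a low-rank signal that the receiver cannot reliably detect. Lastly, we determine the capacity to first order as $h\uparrow\bar h$, for any number of transmitters with equal link rates.

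\subsection{Prior work}

Networks of this kind were studied by Traskov and Kramer \cite{TK07}. Kang, Liu and Chong \cite{KLC15} treated the Gaussian case, using Marton's technique \cite{Mar79} for achievability and Ozarow's technique \cite{Oza80} for the converse. Saeedi Bidokhti and Kramer \cite{SK16} added superposition and strengthened the converse. They obtained the capacity outside $(h_*,\bar h)$, and observed that Gaussian mixtures can improve on a single Gaussian law. The Gaussian benchmark that we beat includes all such mixtures. Non-Gaussian perturbations have been used for other Gaussian networks \cite{AZ12,Liu23}. Multi-letter extensions are known to improve the Han--Kobayashi bound for certain discrete interference channels \cite{NXY15}.

The use of discrete Gaussians and of widely spaced three-point distributions is suggested by the high- and low-entropy regimes of \cite{GST26}. The Fourier estimate in Lemma~\ref{lem: lattice} is a flatness-factor computation, as in \cite{LB14}. Proposition~\ref{prop: spike} uses the second-moment method for spiked random matrices \cite{MRZ17,PWBM18}. Proposition~\ref{prop: flat} combines Ozarow's auxiliary output with derivative estimates of the kind developed in \cite{GWSV11}.

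\subsection{Notation}

Logarithms are natural. We write $H$ for entropy, $\hd$ for differential entropy, and $|\cdot|$ for the Euclidean or Frobenius norm. Following \cite{GST26}, the discrete Gaussian $\calN_{\beta\bbZ}(\lambda)$ has mass proportional to $\exp(-\lambda j^2)$ at $\beta j$, for $j\in\bbZ$. With two transmitters, $S=X_1+X_2$ and $\Delta=X_1-X_2$. The constants in $\O(\cdot)$ may depend on the parameters that are held fixed.

\section{Main results} \label{sec: main}

An \emph{$n$-letter input} is a triple $(U,X_1,X_2)$, with $X_1,X_2\in\bbR^n$ square integrable and $U$ an arbitrary auxiliary variable. Its output is $Y=S+Z$, where $Z\sim\calN(0,I_n)$ is independent of the triple. Define
\begin{equation*}
\Psi=I(S;Y\mid U)-I(X_1;X_2\mid U).
\end{equation*}
Let $C_n(h)$ be the supremum of all $R$ such that some $n$-letter input with $\bbE|X_i|^2\le n\,\snr$ satisfies
\begin{equation}
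nR\le\min\Big\{I(S;Y),\ \ 2nh-I(X_1;X_2\mid U),\ \ nh+\min_{i}I(S;Y\mid X_i,U),\ \ nh+\tfrac12\Psi\Big\}. \label{eqn: marton}
\end{equation}
The coding theorem of \cite{SK16}, applied to blocks of $n$ channel uses, states that $C_n(h)\le C(h)$.\footnote{The passage from finite alphabets is by discretization. Replace the law of $U$ by the empirical law of many samples, keeping the conditional laws of the inputs. Then round each $X_i$ toward zero, and quantize $Y$. Rounding increases neither the power nor $I(X_1;X_2\mid U)$.}

Let $C_G(h)$ be defined like $C_1(h)$, but using only \emph{conditionally Gaussian} inputs. These are the inputs for which $(X_1,X_2)$ is jointly Gaussian given $U$, possibly degenerate, with mean and covariance depending arbitrarily on $U$. The class contains Gaussian superposition, time sharing with power control, and Gaussian mixtures labeled by $U$. The first theorem says exactly when it suffices.

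\begin{theorem}[Range of Gaussian optimality] \label{thm: gauss}
For every $\snr>0$ and $h_*<h<\bar h$, we have $C_G(h)<C_1(h)$. Hence, together with \cite{SK16}, $C_G(h)=C(h)$ if and only if $h\le h_*$ or $h\ge\bar h$.
\end{theorem}
\begin{proof}
See Section~\ref{sec: lattice}.
\end{proof}

One might now hope that $C=C_1$, with a non-Gaussian optimizer. The next theorem rules this out, and does the same for every $C_n$.

\begin{theorem}[No finite-letter version is tight] \label{thm: letters}
Fix $\snr>0$. There is a $c>0$ such that, for all $h>h_*$ sufficiently close to $h_*$,
\begin{equation*}
C(h)\ge C_G(h)+c\,(h-h_*)^3.
\end{equation*}
On the other hand, for all fixed integers $n\ge1$ and $k\ge2$,
\begin{equation*}
C_n(h)\le C_G(h)+\O\big((h-h_*)^k\big)\qquad\text{as }h\downarrow h_*.
\end{equation*}
In particular, for every $n$ there is an $\epsilon_n>0$ such that $C_n(h)<C(h)$ for $h_*<h<h_*+\epsilon_n$.
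\end{theorem}
\begin{proof}
See Sections~\ref{sec: spike} and~\ref{sec: flat}.
\end{proof}

At the other end of the interval, we obtain matching first-order bounds in a more general network. Let $Y=X_1+\dots+X_K+Z$, where transmitter $i$ has power constraint $\snr_i>0$ and every link has rate $h$. We again write $C(h)$ for the capacity, and define
\begin{equation*}
\Gamma=\Big(\sum_i\sqrt{\snr_i}\Big)^2,\qquad w_i=\sqrt{\snr_i/\Gamma},\qquad \kappa=\max\Big\{1,\ \max_i\frac{w_i}{1-w_i}\Big\}.
\end{equation*}
Full cooperation gives the rate $\bar h=\frac12\log(1+\Gamma)$, in agreement with \eqref{eqn: thresholds}.

\begin{theorem}[Capacity near full cooperation] \label{thm: slope}
For every $K\ge2$ and all $\snr_1,\dots,\snr_K>0$,
\begin{equation*}
C(h)=\bar h-\frac{\kappa}{\kappa+1+\Gamma}\,(\bar h-h)+\o(\bar h-h)\qquad\text{as }h\uparrow\bar h.
\end{equation*}
For two transmitters of equal power, this slope is $1/(2+4\snr)$, whereas
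$\bar h-C_G(h)\ge(\bar h-h)\big/\big(1+\tfrac2e(1+4\snr)\big)$ for $h_*<h<\bar h$.
\end{theorem}
\begin{proof}
See Section~\ref{sec: slope}.
\end{proof}

Thus, near $\bar h$, conditionally Gaussian inputs lose a constant factor more rate than is necessary. Our lower bound on this factor tends to $e/2$ as $\snr\to\infty$.

\section{Technical details} \label{sec: proofs}

We first reduce \eqref{eqn: marton} to the maximization of $\Psi$ (Section~\ref{sec: reduction}). We then improve a Gaussian input in two ways: by a discrete Gaussian in one dimension (Section~\ref{sec: lattice}), and by a hidden low-rank signal in high dimension (Section~\ref{sec: spike}). Section~\ref{sec: flat} bounds the improvement that is possible in any fixed dimension. Section~\ref{sec: slope} treats the regime near full cooperation.

\subsection{Reduction to one functional} \label{sec: reduction}

For $R\le\bar h$, define
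\begin{equation*}
V_n(R)=\sup\big\{\Psi/n\ :\ I(S;Y)\ge nR,\ \ \bbE|X_1|^2+\bbE|X_2|^2\le2n\,\snr\big\},
\end{equation*}
and let $V_G(R)$ be the restriction of $V_1(R)$ to conditionally Gaussian inputs. These functions are jointly concave in $(R,\snr)$, because a time-sharing variable can be included in $U$.

If $U$ is constant and $S\sim\calN(0,\sigma)$ and $\Delta\sim\calN(0,\delta)$ are independent, then $\Psi$ equals
\begin{equation*}
g(\sigma,\delta)=\frac12\log\frac{4\sigma\delta(1+\sigma)}{(\sigma+\delta)^2}.
\end{equation*}
We call such a Gaussian input \emph{unstable} if $0<\delta<\tau$, where $\tau=\sigma/(1+\sigma)$ is the conditional variance of $S$ given $Y$. The full-power Gaussian input with correlation $\rho$ has
\begin{equation}
\sigma=2\snr(1+\rho),\qquad \delta=2\snr(1-\rho),\qquad R=\tfrac12\log(1+\sigma),\qquad v\coloneqq\snr(1-\rho^2). \label{eqn: param}
\end{equation}
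We regard these parameters as functions of $R$, and write $V_0(R)=g(\sigma,\delta)=R+\frac12\log(1-\rho^2)$. Since $1/\delta-1/\sigma=\rho/v$ and $1/\tau-1/\sigma=1$, this input is unstable exactly when $0<v<\rho$. Let $R_*$ be the rate at which $v=\rho$. Instability then means $R_*<R<\bar h$, and direct calculation gives
\begin{equation}
V_0(R_*)=\log\big(1+v(R_*)\big),\qquad h_*=R_*-\tfrac12V_0(R_*). \label{eqn: critical}
\end{equation}

Any input feasible for $V_n(R)$, with $R\ge R_*$, has $\bbE|S|^2\ge n\sigma$. Therefore
\begin{equation}
\bbE|X_2-\rho X_1|^2+\bbE|X_1-\rho X_2|^2=(1+\rho)^2\big(\bbE|X_1|^2+\bbE|X_2|^2\big)-2\rho\,\bbE|S|^2\le2nv. \label{eqn: residual}
\end{equation}
The chain rule gives
\begin{equation}
\Psi=I(S;Y\mid X_1,U)+I(S;Y\mid X_2,U)-I(X_1;X_2\mid Y,U). \label{eqn: chain}
\end{equation}
By \eqref{eqn: critical}--\eqref{eqn: chain} and the Gaussian maximum-entropy bound,
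\begin{equation}
V_n(R)\le\log(1+v)\le V_0(R_*)\qquad\text{for }R_*\le R\le\bar h. \label{eqn: cut}
\end{equation}

\begin{lemma}[From $\Psi$ to rates] \label{lem: reduction}
Let $R_*\le R<\bar h$ and $h<\bar h$.
\begin{enumerate}
\item[(a)] If $R<C_n(h)$, then $2(R-h)\le V_n(R)$. The same holds for $C_G$ and $V_G$.
\item[(b)] If $2(R-h)\le V_n(R)-2\epsilon$ with $\epsilon>0$, then $C_n(h)\ge R+\epsilon(\bar h-R)/\bar h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the first and last terms of \eqref{eqn: marton}.

For (b), take an input feasible for $V_n(R)$ with $\Psi$ finite. Exchange the transmitters with probability $\frac12$, recording the choice in $U$. This equalizes their powers, and also the first two terms of \eqref{eqn: chain}. Using \eqref{eqn: chain} and $I(S;Y\mid U)\le I(S;Y)$, we see that \eqref{eqn: marton} holds with rate $R'=I(S;Y)/n$ and link rate $R'-\Psi/(2n)$.

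Now time-share with the Gaussian input at $R_*$ to lower the rate from $R'$ to $R$. By \eqref{eqn: cut}, the resulting link rate is at most $R-\Psi/(2n)$. For any $\epsilon'<\epsilon$, we can choose the input so that this is at most $h-\epsilon'$. Finally, the input $X_1=X_2=U\sim\calN(0,\snr)$ has rate and link rate $\bar h$. Using it for a fraction $\epsilon'/\bar h$ of the time proves (b).
\end{proof}

\subsection{Discrete Gaussians improve on Gaussians} \label{sec: lattice}

We keep $S$ Gaussian and restrict $\Delta$ to a fine lattice. The two inputs then have a common residue, which serves as $U$.

\begin{lemma}[Lattice perturbation] \label{lem: lattice}
Let $0<\delta<\tau=\sigma/(1+\sigma)$ and $\lambda=\frac1{2\delta}-\frac1{\sigma+\delta}$. Let $S\sim\calN(0,\sigma)$ and $\Delta\sim\calN_{\beta\bbZ}(\beta^2/(2\delta))$ be independent, and put $U=X_1\bmod\beta$. For all sufficiently small $\beta>0$, we have $\bbE[\Delta^2]\le2\delta$ and
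\begin{equation*}
\Psi-\lambda\,\bbE[\Delta^2]>g(\sigma,\delta)-\lambda\delta.
\end{equation*}
\end{lemma}
\begin{proof}
Write $\hat\delta=\bbE[\Delta^2]$, which tends to $\delta$ as $\beta\to0$. Since $U$ is also the residue of $X_2$,
\begin{equation*}
H(X_i\mid U)=\hd(X_1)-\hd(U),\qquad H(X_1,X_2\mid U)=\hd(S/2)+H(\Delta)-\hd(U).
\end{equation*}
Combining these with $I(S;Y\mid U)=I(S;Y)-I(U;Y)$ gives
\begin{equation}
\Psi=\tfrac12\log(1+\sigma)+\hd(U\mid Y)+H(\Delta)+\hd(S/2)-2\hd(X_1). \label{eqn: psi_lattice}
\end{equation}
Let $\omega=2\pi/\beta$ and $\Theta=\sum_{j\in\bbZ}e^{-j^2\omega^2\delta/2}$. By Poisson summation, the mass function of $\Delta$ is $\beta/\Theta$ times the $\calN(0,\delta)$ density. Together with the maximum-entropy bound, this gives
\begin{equation*}
H(\Delta)=\log\frac\Theta\beta+\frac12\log(2\pi e\delta)+\frac{\hat\delta-\delta}{2\delta},\qquad
2\hd(X_1)\le\log\frac{2\pi e(\sigma+\delta)}4+\frac{\hat\delta-\delta}{\sigma+\delta}.
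\end{equation*}
Substituting in \eqref{eqn: psi_lattice}, we obtain
\begin{equation}
\Psi-\lambda\hat\delta\ \ge\ g(\sigma,\delta)-\lambda\delta+\log\Theta-\big(\log\beta-\hd(U\mid Y)\big). \label{eqn: gain_loss}
\end{equation}

Given $Y$, the variable $U$ is a translate of $(N+\Delta)/2\bmod\beta$, with $N\sim\calN(0,\tau)$ independent of $\Delta$. We bound its relative entropy from the uniform law by the $\chi^2$-divergence. Parseval's identity then gives
\begin{equation*}
\log\beta-\hd(U\mid Y)\le\sum_{j\ne0}e^{-j^2\omega^2\tau/4}\,\big|\bbE(-1)^{j\Delta/\beta}\big|^2.
\end{equation*}
For even $j$, the expectation is $1$. For odd $j$, Poisson summation shows that it is
$\Theta^{-1}\sum_{l}e^{-(l+1/2)^2\omega^2\delta/2}=\O(e^{-\omega^2\delta/8})$.
The loss in \eqref{eqn: gain_loss} is thus $\O(e^{-\omega^2(\tau+\delta)/4})$. The gain is $\log\Theta\ge\log(1+2e^{-\omega^2\delta/2})$, which dominates as $\omega\to\infty$ because $\delta<\tau$.
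\end{proof}

It remains to show that an optimal conditionally Gaussian input cannot avoid unstable components.

\begin{proposition} \label{prop: strict}
For $R_*<R<\bar h$, we have $V_G(R)<V_1(R)$.
\end{proposition}
\begin{proof}
\emph{(a) A Gaussian optimizer exists.}
Suppose that, given $U$, the variable $S$ has mean $M$ and variance $\Sigma$, and $\Delta$ has variance $\delta$. Replace $\Delta$ by a conditionally independent $\calN(0,\min\{\delta,\Sigma\})$ variable. The total power does not increase. Nor does $I(X_1;X_2\mid U)$: the original covariance was $(\Sigma-\delta)/4$, and the geometric mean of the two variances was at most $(\Sigma+\delta)/4$.

We may therefore describe an input by the law of $U=(M,\Sigma,r)\in\bbR\times[0,\infty)\times[0,1]$, where $r$ is the conditional correlation and $\delta=\Sigma\frac{1-r}{1+r}$. The problem becomes
\begin{equation*}
\text{maximize}\quad\tfrac12\bbE\log\big[(1+\Sigma)(1-r^2)\big]\quad\text{subject to}\quad\bbE\Big[M^2+\frac{2\Sigma}{1+r}\Big]\le4\snr,\quad I(S;Y)\ge R.
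\end{equation*}
Under a second-moment bound, $I(S;Y)$ is weakly continuous in the law of $S$ \cite{WV12}. The feasible set is thus tight and closed. The objective is upper semicontinuous, since $\log(1+\Sigma)$ is uniformly integrable. Hence an optimizer exists. Time sharing between the Gaussian input at $R_*$ and full cooperation shows that $V_G(R)>0$, so the optimizer has $\Sigma>0$ with positive probability.

\medskip\noindent\emph{(b) If $V_G(R)=V_1(R)$, the optimizer has no unstable components.}
Assume this equality, and let $(-\mu,4\lambda)$ be a supergradient of the concave function $V_1$ at $(R,\snr)$. By monotonicity, $\mu,\lambda\ge0$. The optimizer then maximizes
\begin{equation*}
\calL=\Psi+\mu I(S;Y)-\lambda\,\bbE[S^2+\Delta^2]
\end{equation*}
over \emph{all} one-letter inputs. We have $\lambda>0$, since independent inputs of large power would otherwise make $\calL$ unbounded.

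For a fixed law of $(M,\Sigma)$, maximizing over $r$ gives $\calL=\bbE\gamma(\Sigma)+\mu I(S;Y)-\lambda\bbE[S^2]$, where
\begin{equation*}
\gamma(s)=\tfrac12\log(1+s)+\max_{0\le r\le1}\Big\{\tfrac12\log(1-r^2)-\lambda s\,\frac{1-r}{1+r}\Big\}.
\end{equation*}
The unique maximizer $r=r(s)<1$ is increasing in $s$, and
\begin{equation}
\frac{r(1+r)}{1-r}=2\lambda s,\qquad 2\gamma'(s)=\frac1{1+s}-2\lambda\,\frac{1-r}{1+r}. \label{eqn: kkt}
\end{equation}
For $s>0$, the first equation says precisely that $\lambda=\frac1{2\delta}-\frac1{s+\delta}$. If unstable components had positive probability, we could apply Lemma~\ref{lem: lattice} to each of them, retaining its mean. This would increase $\calL$ without changing the law of $S$, which is impossible.

A component with $s>0$ fails to be unstable exactly when $\frac s{1+s}\ge\frac{2r}{1+r}$. By \eqref{eqn: kkt}, this is equivalent to $1+r\ge4\lambda$. These values of $s$ form a half-line $J$, and $\Sigma\in\{0\}\cup J$ almost surely. By (a), $J$ is nonempty.

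\medskip\noindent\emph{(c) The function $\gamma'$ is positive and strictly decreasing on $\{0\}\cup J$.}
For $s\in J$, \eqref{eqn: kkt} gives
\begin{equation*}
2s\gamma'(s)=\frac s{1+s}-r>0,\qquad 2\gamma'(0)-2\gamma'(s)=\frac s{1+s}-\frac{4\lambda r}{1+r}\ge\frac s{1+s}-r>0.
\end{equation*}
It also gives $2\lambda(1-r)(1+s)=2\lambda(1-r)+r(1+r)\le(1+r)^2/2$. Differentiating \eqref{eqn: kkt}, we find
\begin{equation*}
2(1+s)^2\gamma''(s)=-1+\frac{8\lambda^2(1-r)^2(1+s)^2}{(1+r)^2(1+2r-r^2)}\le-1+\frac{(1+r)^2}{2(1+2r-r^2)}<0.
\end{equation*}

\medskip\noindent\emph{(d) Contradiction.}
Replace $S$ by $\sqrt{1-t}\,S+\sqrt t\,N$, where $N\sim\calN(0,\bbE[S^2])$ is independent of $(U,S)$, and optimize $r$ again. This preserves $\bbE[S^2]$. By the entropy power inequality, it does not decrease $I(S;Y)$. The conditional variance becomes $(1-t)\Sigma+t\,\bbE[S^2]$. Since $\gamma'$ is bounded, optimality at $t=0$ implies
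\begin{equation*}
0\ge\bbE\big[\gamma'(\Sigma)\,(\bbE[S^2]-\Sigma)\big]=\bbE[M^2]\,\bbE[\gamma'(\Sigma)]-\mathrm{cov}\big(\gamma'(\Sigma),\Sigma\big).
\end{equation*}
By (c), this forces $M=0$ and $\Sigma$ to be constant. The constraints then give $\Sigma\ge e^{2R}-1$ and $\delta\le4\snr-\Sigma$. As $R>R_*$, this Gaussian input is unstable, contradicting (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: gauss}]
Let $R=C_G(h)$. Time sharing gives $R>R_*$. Lemma~\ref{lem: reduction}(a) and \eqref{eqn: cut} give $R<\bar h$, since $v\to0$ as the rate tends to $\bar h$. By Lemma~\ref{lem: reduction}(a), continuity of the concave function $V_G$, and Proposition~\ref{prop: strict}, we have $2(R-h)\le V_G(R)<V_1(R)$. Lemma~\ref{lem: reduction}(b) now gives $C_1(h)>R$.
\end{proof}

\subsection{A cubic gain in high dimension} \label{sec: spike}

We now leave the law of $(X_1,X_2)$ exactly Gaussian and change only $U$. Each transmitter is assigned a hidden unit vector, and the two vectors are slightly correlated. The variable $U$ is a noisy sum of two rank-one tensors built from these vectors and the inputs. We choose the dimension so that $(U,Y)$ falls just short of the threshold for detecting the tensors. Conditioning on $U$ then reduces $I(X_1;X_2)$ by order $n$, but reduces $I(S;Y)$ by only $\O(\log n)$.

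\begin{proposition}[Hidden low-rank perturbation] \label{prop: spike}
Let $0<\delta<\tau=\sigma/(1+\sigma)$ and $\eta=\tau-\delta$. For all sufficiently large $n$, there is an $n$-letter input with $S\sim\calN(0,\sigma I_n)$ and $\Delta\sim\calN(0,\delta I_n)$ independent, and
\begin{equation*}
\Psi/n\ge g(\sigma,\delta)+\eta^3/20000.
\end{equation*}
\end{proposition}
\begin{proof}
\emph{(a) Construction.} Put
\begin{equation*}
\alpha=e^{-(\tau+\delta)/4},\qquad m=\tanh(\eta/12),\qquad d=5+\big\lceil n\alpha(1+m)^2/2\big\rceil.
\end{equation*}
Note that $\alpha\ge e^{-1/2}$ and $\eta/13\le m\le1/12$. Independently of $(X_1,X_2)$, draw two independent uniform unit vectors $\theta_1,\theta_2\in\bbR^d$, conditioned on $m-1/d\le\langle\theta_1,\theta_2\rangle\le m$. Their marginals remain uniform, so $I(\theta_1;\theta_2)$ is minus the logarithm of the probability of this event. Before conditioning, the inner product has density at least $\frac12(1-q^2)^{(d-3)/2}$ at $q$. Hence, for $d>1/m$,
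\begin{equation}
I(\theta_1;\theta_2)\le\frac d2\cdot\frac{m^2}{1-m^2}+\log(2d)=\frac n4\,\alpha m^2e^{\eta/6}+\O(\log n), \label{eqn: cost}
\end{equation}
where we used $\frac{1+m}{1-m}=e^{\eta/6}$. Define
\begin{equation*}
F_i=\tfrac12\,\theta_i\otimes\theta_i\otimes(\cos X_{il},\sin X_{il})_{l\le n}\in\bbR^{2nd^2},\qquad U=F_1+F_2+N,
\end{equation*}
where $N$ is an independent standard Gaussian vector. Since $\bbE\cos\Delta_l=e^{-\delta/2}=\alpha e^{\eta/4}$,
\begin{equation}
\bbE\langle F_1,F_2\rangle=\frac n4\,\alpha m^2e^{\eta/4}+\O(1). \label{eqn: benefit}
\end{equation}

\medskip\noindent\emph{(b) A lower bound on $\Psi$.}
For a random variable $T$, let $\calK(T)=\bbE\,D(P_{U|T}\,\|\,P_N)$. This differs from $I(U;T)$ by the finite constant $D(P_U\|P_N)$. Write $T_i=(X_i,\theta_i)$. Then
\begin{align*}
I(X_1;X_2\mid U)&\le I(T_1;T_2\mid U)\\
&=I(X_1;X_2)+I(\theta_1;\theta_2)+I(U;T_1,T_2)-I(U;T_1)-I(U;T_2).
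\end{align*}
Since $I(S;Y\mid U)=I(S;Y)-I(U;Y)$, it follows that
\begin{equation*}
\Psi\ge n\,g(\sigma,\delta)-I(\theta_1;\theta_2)+\calK(T_1)+\calK(T_2)-\calK(T_1,T_2)-\calK(Y).
\end{equation*}
We have $\calK(T_1,T_2)=\frac12\bbE|F_1+F_2|^2$. Nonnegativity of the divergence of $P_{U|T_i}$ from $\calN(F_i,I)$ gives
\begin{equation*}
\calK(T_i)\ge\bbE\big[\langle U,F_i\rangle-\tfrac12|F_i|^2\big]=\tfrac12\bbE|F_i|^2+\bbE\langle F_1,F_2\rangle.
\end{equation*}
Therefore
\begin{equation}
\Psi\ge n\,g(\sigma,\delta)+\bbE\langle F_1,F_2\rangle-I(\theta_1;\theta_2)-\calK(Y). \label{eqn: balance}
\end{equation}

\medskip\noindent\emph{(c) The term $\calK(Y)$ is $\O(\log n)$.}
Let tildes denote a conditionally independent copy of $(T_1,T_2)$ given $Y$. The vectors $\tilde\theta_i$ are then independent of the $\theta_i$ and of all the $X$'s. Jensen's inequality and a Gaussian integral give
\begin{equation*}
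e^{\calK(Y)}\le\bbE\int\Big(\frac{\mathrm dP_{U|Y}}{\mathrm dP_N}\Big)^2\mathrm dP_N=\bbE\exp\langle F_1+F_2,\tilde F_1+\tilde F_2\rangle.
\end{equation*}
Let $Q$ be the $2\times2$ matrix with entries $Q_{ij}=\langle\theta_i,\tilde\theta_j\rangle$. The exponent above is
\begin{equation*}
\sum_{l=1}^n\ \frac14\sum_{i,j}Q_{ij}^2\cos(X_{il}-\tilde X_{jl}).
\end{equation*}
Each $X_{il}-\tilde X_{jl}$ is centered Gaussian with variance $(\tau+\delta)/2$, so its cosine has mean $\alpha$. Given $Q$, the $n$ summands are independent, have mean $\alpha|Q|^2/4$, and are at most $|Q|^2/4$ in absolute value. By Hoeffding's lemma,
\begin{equation}
e^{\calK(Y)}\le\bbE\exp\Big(\frac{n\alpha}4|Q|^2+\frac n{32}|Q|^4\Big). \label{eqn: hoeffding}
\end{equation}

Write $[\theta_1\ \theta_2]=BG^{1/2}$, where $G$ is the Gram matrix. By rotation invariance, $B$ is a uniformly distributed orthonormal $2$-frame. Then $Q=G^{1/2}W\tilde G^{1/2}$ with $W=B^{\mathsf T}\tilde B$, and so $|Q|\le(1+m)|W|$. The matrix $W$ is distributed as a $2\times2$ corner of a Haar orthogonal $d\times d$ matrix. Its density on the set of contractions is $c_d\det(I-W^{\mathsf T}W)^{(d-5)/2}$ \cite[Chapter~7]{Eat89}. Integrating over $|W|^2\le1/d$ shows that $c_d=\O(d^2)$.

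Since $(1+m)^2\le(13/12)^2<2\alpha$, the exponent in \eqref{eqn: hoeffding} is at most
\begin{equation*}
\frac{d-5}2\Big(|W|^2+\frac14|W|^4\Big)\le-\frac{d-5}2\log\det(I-W^{\mathsf T}W).
\end{equation*}
The last step applies $-\log(1-x)\ge x+x^2/2$ to the two eigenvalues of $W^{\mathsf T}W$. The determinants cancel in the expectation, and the set of contractions has finite volume. Thus $e^{\calK(Y)}=\O(d^2)$.

Substituting this, \eqref{eqn: cost} and \eqref{eqn: benefit} in \eqref{eqn: balance}, we obtain
\begin{equation*}
\liminf_{n\to\infty}\frac\Psi n-g(\sigma,\delta)\ge\frac{\alpha m^2}4\big(e^{\eta/4}-e^{\eta/6}\big)\ge\frac{e^{-1/2}}4\cdot\frac{\eta^2}{169}\cdot\frac\eta{12}>\frac{\eta^3}{20000}. \qedhere
\end{equation*}
\end{proof}

\subsection{The gain in a fixed dimension} \label{sec: flat}

We show that a gain over the Gaussian input requires a certain relative entropy to drop by a constant factor under a small increase in noise. The following smoothness estimate limits this in any fixed dimension.

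\begin{lemma}[Uniform derivative bounds] \label{lem: smooth}
For all $n,k\ge1$, there is a constant $c_{n,k}$ such that $\big|\frac{\mathrm d^k}{\mathrm dt^k}\hd(X+\sqrt tZ)\big|\le c_{n,k}$ for every $t\ge\frac12$ and every square-integrable $X\in\bbR^n$ independent of $Z\sim\calN(0,I_n)$.
\end{lemma}
\begin{proof}
Let $p$ be the density of $X+\sqrt tZ$, and let $m_\nu=\partial^\nu p/p$ for a multi-index $\nu$. Up to a sign and a negative power of $t$, $m_\nu$ is the conditional expectation of a Hermite polynomial of $Z$. By Jensen's inequality, each of its moments under $p$ is bounded uniformly in $X$ and $t\ge\frac12$. The heat equation gives
\begin{equation*}
\partial_tp=\tfrac12\,p\sum_l m_{2e_l},\qquad \partial_tm_\nu=\tfrac12\sum_l\big(m_{\nu+2e_l}-m_\nu m_{2e_l}\big).
\end{equation*}
So, if $\Pi$ is a polynomial in the $m_\nu$, then $\partial_t(p\Pi)=p\Pi_1$ for another such polynomial $\Pi_1$. The moment bounds and Fubini's theorem allow differentiation of $\int p\Pi$ under the integral. Starting from de Bruijn's identity, $\frac{\mathrm d}{\mathrm dt}\hd=\frac12\int p\sum_lm_{e_l}^2$, the claim follows by induction.
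\end{proof}

\begin{proposition}[Finite-letter gains vanish to all orders] \label{prop: flat}
For fixed $\snr>0$, $n\ge1$ and $k\ge2$, we have $V_n(R)\le V_0(R)+\O\big((R-R_*)^k\big)$ as $R\downarrow R_*$.
\end{proposition}
\begin{proof}
Use the parameters \eqref{eqn: param}, and let $z=v/\rho$. For $R$ slightly above $R_*$, we have $\frac12\le z<1$ and $1-z=\O(R-R_*)$. Take any input feasible for $V_n(R)$, and let $Y_t=S+\sqrt tZ$. Define
\begin{align*}
\sfD_0(t)&=\bbE\,D\big(P_{Y_t|U}\,\big\|\,\calN(0,(\sigma+t)I)\big)\\
&=\frac n2\log\big(2\pi e(\sigma+t)\big)+\frac\xi{2(\sigma+t)}-\hd(Y_t\mid U),\\
\sfD(t)&=\sum_{i=1}^2\bbE\,D\big(P_{Y_t|X_i,U}\,\big\|\,\calN((1+\rho)X_i,(v+t)I)\big)\\
&=n\log\big(2\pi e(v+t)\big)-\frac\zeta{2(v+t)}-\sum_{i=1}^2\hd(Y_t\mid X_i,U).
\end{align*}
Here $\xi=\bbE|S|^2-n\sigma\ge0$, and $\zeta\in[0,2nv]$ is the slack in \eqref{eqn: residual}.

\medskip\noindent\emph{(a) An auxiliary output.}
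The inequality $I(X_1;X_2\mid Y_z,U)\ge0$ gives
\begin{equation*}
I(X_1;X_2\mid U)\ge\hd(Y_z\mid U)+\hd(\sqrt zZ)-\sum_i\hd(Y_z\mid X_i,U).
\end{equation*}
Substitute this in $\Psi=\hd(Y_1\mid U)-\hd(Z)-I(X_1;X_2\mid U)$. The terms containing $\xi$ and $\zeta$ contribute a nonpositive amount, and $(v+z)^2/(z(\sigma+z))=1-\rho^2$. Hence
\begin{equation}
\Psi\le nV_0(R)+\sfD_0(z)-\sfD_0(1)-\sfD(z). \label{eqn: ozarow}
\end{equation}

\medskip\noindent\emph{(b) Comparing derivatives.}
Let $s_0$ and $s_i$ be the scores of $Y_t$ given $U$ and given $(X_i,U)$, respectively, evaluated at $Y_t$. By de Bruijn's identity, $-\sfD_0'=\frac12\bbE|b_0|^2$ and $-\sfD'=\frac12\bbE[|b_1|^2+|b_2|^2]$, where
\begin{equation*}
b_0=s_0+\frac{Y_t}{\sigma+t},\qquad b_i=s_i+\frac{Y_t-(1+\rho)X_i}{v+t}\quad(i=1,2).
\end{equation*}
We have $\bbE[s_i\mid Y_t,U]=s_0$ and $\bbE[S\mid Y_t,U]=Y_t+ts_0$. Using $2v=(1-\rho)\sigma$, these give
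\begin{equation*}
\bbE[b_1+b_2\mid Y_t,U]=\frac{(1-\rho)(\sigma+t)}{v+t}\,b_0.
\end{equation*}
Since $v\le\sigma$, Jensen's inequality yields $-\sfD_0'\le2(1-\rho)^{-2}(-\sfD')$. Integrating over $[z,1]$ and using \eqref{eqn: ozarow}, we get
\begin{equation}
\Psi-nV_0(R)\le\frac{2(1-z)}{(1-\rho)^2}\sup_{[z,2]}|\sfD'|-\sfD(z). \label{eqn: steep}
\end{equation}

\medskip\noindent\emph{(c) Interpolation.}
On an interval of length at least $1$, the Landau--Kolmogorov inequality states that
$\sup|f'|\le c_k(\ell^{-1}\sup|f|+\ell^{k-1}\sup|f^{(k)}|)$ for $0<\ell\le1$.
On $[z,2]$, we have $0\le\sfD\le\sfD(z)$. Lemma~\ref{lem: smooth}, applied conditionally, bounds $\sfD^{(k)}$ uniformly over inputs. Thus \eqref{eqn: steep} gives
\begin{equation*}
\Psi-nV_0(R)\le c\,(1-z)\Big(\frac{\sfD(z)}\ell+\ell^{k-1}\Big)-\sfD(z)
\end{equation*}
for $R$ near $R_*$, with $c$ depending only on $n$, $k$ and $\snr$. The choice $\ell=c(1-z)$ makes the right-hand side equal to $\ell^k$.
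\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: letters}]
The Gaussian input \eqref{eqn: param} achieves rate $R$ with link rate
\begin{equation*}
h_0(R)=R-\tfrac12V_0(R)=\tfrac12R-\tfrac14\log(1-\rho^2).
\end{equation*}
This function is smooth near $R_*$, with $h_0(R_*)=h_*$ and $h_0'\ge\frac12$. Let $C_0$ be its inverse, so that $C_0\le C_G$.

Let $R=C_0(h)+b(h-h_*)^k$ for a constant $b>0$. For $h$ near $h_*$, we have $R-R_*\le3(h-h_*)$. If $R<C_n(h)$, then Lemma~\ref{lem: reduction}(a) and Proposition~\ref{prop: flat} give
\begin{equation*}
h\ge h_0(R)-\O\big((h-h_*)^k\big)\ge h+\tfrac b2(h-h_*)^k-\O\big((h-h_*)^k\big),
\end{equation*}
with an implied constant independent of $b$. This is false for large $b$. Hence $C_n(h)\le C_0(h)+\O((h-h_*)^k)$, which proves the second claim.

At $R=C_0(h)$, the quantity $\eta=\tau-\delta$ is at least a positive constant times $h-h_*$. Proposition~\ref{prop: spike} and Lemma~\ref{lem: reduction}(b) therefore give $C(h)\ge C_0(h)+c'(h-h_*)^3$ for some $c'>0$. Since $C_G\le C_1\le C_0+\O((h-h_*)^4)$, the first claim follows.
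\end{proof}

\subsection{Near full cooperation} \label{sec: slope}

\begin{proof}[Proof of Theorem~\ref{thm: slope}]
Write $S=\sum_iX_i$, and note that $\sum_iw_i=1$.

\medskip\noindent\emph{(a) Upper bound.}
For a code of length $n$, put $\Delta_i=X_i/w_i-S$ and $\delta_i=\bbE|\Delta_i|^2/n$. Then $\sum_iw_i\Delta_i=0$, and so
\begin{equation*}
\frac1n\bbE|S|^2+\sum_iw_i\delta_i=\frac1n\sum_i\frac{\bbE|X_i|^2}{w_i}\le\Gamma.
\end{equation*}
By Jensen's inequality, $\sum_{j\ne i}w_j\delta_j\ge w_i^2\delta_i/(1-w_i)$. It follows that $\sum_jw_j\delta_j\ge\kappa\min_i\delta_i$. With $R=I(S;Y)/n$, we also have $e^{2R}\le1+\bbE|S|^2/n$ and
\begin{equation*}
nR\le H(X_i)+I(S;Y\mid X_i)\le nh+n\delta_i/2.
\end{equation*}
Combining these inequalities gives
\begin{equation*}
2\kappa(R-h)\le1+\Gamma-e^{2R}\le2(1+\Gamma)(\bar h-R).
\end{equation*}
By Fano's inequality, $\bar h-C(h)\ge\frac\kappa{\kappa+1+\Gamma}(\bar h-h)$.

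\medskip\noindent\emph{(b) Three-point components.}
For each $l$, let $e_{li}=\mathbf 1\{i=l\}-w_l$, so that $\sum_iw_ie_{li}=0$. There are weights $c_l\ge0$ such that
\begin{equation*}
d_i\coloneqq\sum_lc_le_{li}^2\ge1\quad\text{for all }i,\qquad\sum_iw_id_i=\kappa.
\end{equation*}
Indeed, if some $w_l\ge\frac12$, use only that index, with $c_l=(1-w_l)^{-2}$. Otherwise, $e_{li}^2=w_l^2+(1-2w_l)\mathbf 1\{i=l\}$, so suitably normalized weights $c_l\propto1/(1-2w_l)$ make every $d_i$ equal to $1$.

Fix a large $a$. In component $l$, draw $M$ uniformly from $[-1,1]$. Independently, draw $T\in\{0,\,a(1-w_l),\,-aw_l\}$ with $\Pr(T=s)=\pi_le^{s^2/2}$, where $\pi_l$ is the normalizing constant. Set $U=(l,M)$ and
\begin{equation*}
X_i=\begin{cases}w_i(M+T)&T\ne0,\\ w_i(M+ae_{li})&T=0.\end{cases}
\end{equation*}
Then $S=M+T$. Transmitter $i$ sends the same symbol for $T=0$ as for $T=ae_{li}$, so within this component,
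\begin{equation}
H(T\mid X_i,U)\ge\pi_l\,a^2e_{li}^2/2. \label{eqn: saving}
\end{equation}
The joint density of $(T,T+Z)$ at $(s,y)$ is $\pi_l\varphi(y)e^{sy}$, with $\varphi$ the standard normal density. For each $y$, two of the three weights $e^{sy}$ are at most $1$, and their total $\Lambda$ lies in $[1,3e^{a|y|}]$. In the sum $\sum_se^{sy}\log(\Lambda/e^{sy})$, the largest weight therefore contributes at most $2$. Each of the others contributes at most $\log\Lambda+1/e$. Integrating over $y$ gives
\begin{equation}
H(T\mid Y,U)\le\pi_l(2a+5). \label{eqn: equivocation}
\end{equation}

\medskip\noindent\emph{(c) Lower bound.}
Let $\sigma=\Gamma-\epsilon(a^2\kappa+1)$, and use component $l$ with probability $\epsilon c_l/\pi_l$. For fixed $a$ and small $\epsilon>0$, these components contribute a sub-density for $S$ that lies below the $\calN(0,\sigma)$ density. With the remaining probability, draw $S$ from the normalized difference of the two densities, record it in $U$, and put $T=0$ and $X_i=w_i'S$, where $\sum_iw_i'=1$. Overall, $S\sim\calN(0,\sigma)$.

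Let $\sigma_1=\sigma-\O(\epsilon)$ be the contribution of this last case to $\bbE[S^2]$. Then
$\bbE[X_i^2]=w_i'^2\sigma_1+w_i^2(\sigma-\sigma_1+\epsilon a^2d_i)$,
so the power constraints hold whenever
\begin{equation*}
0\le w_i'\le w_i\sqrt{1+\epsilon(a^2\kappa+1-a^2d_i)/\sigma_1}.
\end{equation*}
These upper limits sum to $1+\epsilon/(2\sigma_1)+\O(\epsilon^2)$. Suitable $w_i'$ thus exist for small $\epsilon$.

Use superposition coding, with a cloud codebook for $U$ of rate $I(U;Y)$ and satellite codebooks for $T$ of rate $I(T;Y\mid U)$. Link $i$ carries the cloud index and a conditional source code for the sequence of $X_i$'s, of rate $H(X_i\mid U)$. If this description fails, the transmitter sends zero. Up to arbitrarily small slack, this achieves $R=\frac12\log(1+\sigma)$ with link rates
\begin{equation*}
I(U;Y)+H(X_i\mid U)=R-H(T\mid X_i,U)+H(T\mid Y,U)\le R-\epsilon\Big(\frac{a^2}2-(2a+5)\sum_lc_l\Big),
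\end{equation*}
by \eqref{eqn: saving} and \eqref{eqn: equivocation}. Call the right-hand side $h$. Since $\bar h-R=\frac{\epsilon(a^2\kappa+1)}{2(1+\Gamma)}+\O(\epsilon^2)$, letting $\epsilon\to0$ and then $a\to\infty$ gives
\begin{equation*}
\frac{\bar h-R}{\bar h-h}\to\frac\kappa{\kappa+1+\Gamma}.
\end{equation*}
The function $C$ is concave and $C(\bar h)=\bar h$, so this and (a) identify its left derivative at $\bar h$.

\medskip\noindent\emph{(d) Conditionally Gaussian inputs.}
Return to two transmitters of equal power. In the parametrization of Proposition~\ref{prop: strict}, a component contributes $\frac12\log\big(1-r^2+\delta(1+r)^2\big)$ to $\Psi$. The maximum over $r\in[0,1]$ is $-\frac12\log(1-\delta)\le\delta\log2$ if $\delta\le\frac12$, and $\frac12\log(4\delta)$ otherwise. Both are at most $2\delta/e$. Hence
\begin{equation*}
V_G(R)\le\tfrac2e\big(1+4\snr-e^{2R}\big)\le\tfrac4e(1+4\snr)(\bar h-R),
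\end{equation*}
and Lemma~\ref{lem: reduction}(a) gives the stated bound on $C_G$.
\end{proof}

\section{Discussion and conclusion} \label{sec: conc}

For the symmetric two-transmitter network, the known range of Gaussian optimality is the whole range. The gap between the bounds on $(h_*,\bar h)$ cannot be closed by a converse that matches the Gaussian rate. Just above $h_*$, it cannot be closed by one that matches $C_n$ for a fixed $n$ either. The gains that we prove there are numerically tiny, and we have not optimized their constants. Their role is to show what a capacity formula for this scalar Gaussian network must account for.

The value of $C(h)$ inside the interval remains unknown. The bound \eqref{eqn: cut} leaves room for a gain of order $(h-h_*)^2$, while our construction gives $(h-h_*)^3$. We also do not know whether $C_1(h)<C(h)$ on the entire interval, and we have not treated unequal link rates.

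Finally, Proposition~\ref{prop: spike} is a statement about a symmetric Gaussian triple in which $X_1$ and $X_2$ remain positively correlated given $Y$. Over many copies, side information can remove a linear amount of the dependence between $X_1$ and $X_2$ while revealing only a logarithmic amount about $Y$. Such side information may also be useful in other problems where correlation carries a rate penalty, such as multiple descriptions or cloud-based downlinks with several receivers.

\end{document}
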